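# Random Sampling with Repeated Removal

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a violator space of dimension $\delta$ with $n$ constraints, the solution of a random sample of size $r$ violates at most $\delta n/r$ constraints in expectation. Gärtner, Lengler and Szedlák showed that in the more general consistent spaces, a logarithmic factor is lost. We ask whether removal can win this factor back. We remove constraints from the sample in $t$ different ways, in full knowledge of the space, and count only the constraints that all $t$ resulting solutions violate. If $t$ is unlimited, this restores the bound $\delta n/r$.

Our main result is a construction showing that no bounded $t$ does, already in dimension two. For all $\delta,t\ge 2$, all $r\ge r_0(\delta,t)$ and all $n\ge r\log r$, the expected number of common violators after the best $t$ removals is, in the worst case,
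$$\Theta\Big(\frac nr\,\delta\,\big(\log^{(t)}r\big)^{1-1/\delta}\Big).$$
Here $\log^{(t)}$ is the $t$-fold iterated logarithm, and the implied constants depend only on $t$. For fixed $\delta\ge2$ and $n\ge r\log r$, we deduce that $(1+o(1))\log^* r$ removals are necessary and sufficient to guarantee $O(n/r)$ common violators in expectation.

**Keywords and phrases** consistent space, random sampling, sampling with removal, sample compression, iterated logarithm

## 1 Introduction

Sampling is useful in optimization because a solution that is determined by few of the sampled constraints tends to satisfy most of the others. How many it violates depends on how the solution is selected. For an example, arrange $n$ constraints on a circle and cut the circle into blocks of size about $\frac{n}{2r}\ln r$, where $1\ll r\ll n$. Given a sample, a solver looks for an unsampled block that directly follows a sampled one, and returns a solution that violates exactly this block. One sampled constraint determines this solution. A sample of size $r$ is likely to miss some block, so the number of violated constraints exceeds $n/r$ by a logarithmic factor. But the loss is fragile. If we reduce the sample to a single constraint in two ways, using different blocks, then no constraint is violated by both solutions.

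The example is a *consistent space* in the sense of Gärtner, Lengler and Szedlák [7]; see also the journal version with Clarkson [4]. Such a space assigns to every subset $G$ of an $n$-element set $H$ a set $V(G)\subseteq H\setminus G$ of violators. It has dimension at most $\delta$ if every $G$ has a subset of size at most $\delta$ with the same violators. A *violator space* [8] additionally satisfies a locality axiom. In that case the Sampling Lemma of Gärtner and Welzl [9] gives
$$\mathbb E[|V(R)|]\le \frac{n-r}{r+1}\,\delta \tag{1}$$
for a uniformly random set $R$ of size $r$.

Removing constraints from the sample was studied for chance-constrained programs in [3] and for LP-type problems in [6]. For consistent spaces, [7, Theorem 10] bounds the expected number of violators after the removal of $k$ constraints by $O(\frac nr(\delta\log n+k))$, and [7, Lemma 15] shows that the logarithm is needed. That lower bound is fragile as well. The space and the removal rule are designed together, and the empty set has no violators at all.

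This raises the question whether the logarithm is a property of consistent spaces or only of badly chosen subsamples. We therefore choose $t$ subsets $S_1,\dots,S_t\subseteq R$ so as to minimize
$$|V(S_1)\cap\dots\cap V(S_t)|,$$
and denote the expected minimum by $w_{r,t}$. A constraint thus counts as satisfied as soon as one of $t$ solutions satisfies it. This is a counterpart of the analysis in [7, Section 4], which bounds the *union* of the violator sets over all removals of $k$ constraints. If we may use all subsets of $R$, then the bound (1) holds again, without locality (Lemma 3). How many subsets are really needed?

The closest earlier results come from learning theory. There, a consistent space corresponds to a sample compression scheme [5] for a fixed target, and $V(G)$ is the error region of a hypothesis. For classes of bounded VC dimension $d$, Simon [11] showed that majority votes of boundedly many consistent hypotheses reduce the logarithm to an iterated logarithm. Aden-Ali, Høgsgaard, Larsen and Zhivotovskiy [1] proved that the factor $\log\log(r/d)$ does occur for Simon's particular three subsamples. They also proved that it can be avoided: two hypotheses obtained by the same rule from independent samples have a common error region of expected measure $O(d/r)$. So one solution suffices under locality, and two suffice under bounded VC dimension.

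We show that under bounded combinatorial dimension alone, the iterated logarithms cannot be avoided by any choice of subsamples. In Section 3, Theorem 5, we prove that every consistent space of dimension at most $\delta$ satisfies
$$w_{r,t}\le 400\cdot\frac nr\,\delta\,\big(\log^{(t)}r\big)^{1-1/\delta}.$$
Our main result is the matching construction in Section 4, Theorem 12. If $\delta,t\ge2$, $\log^{(t)}r\ge t^{75t+3\delta}$ and $n\ge r\log r$, then some consistent space of dimension at most $\delta$ has
$$w_{r,t}\ge \frac{1}{2^{26}t^5}\cdot\frac nr\,\delta\,\big(\log^{(t)}r\big)^{1-1/\delta}.$$
For fixed $\delta$ and $t$ and large $n$, this covers the sample sizes $r=n^\alpha$, $0<\alpha<1$, considered in [7]. For instance, the worst case for two removals in dimension two is $\Theta(\frac nr\sqrt{\log\log r})$.

In Section 5, Theorem 13, we let $t$ grow. For fixed $\delta\ge2$, large $r$ and $n\ge r\log r$, the number of removals needed to recover (1) up to a large constant factor lies between $\log^*r-\log^*\log^*r-3$ and $\log^*r$.

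These results are asymptotic, and we have not optimized the constants. It remains open whether the dependence on $t$ in the lower bound is necessary, and whether the term $\log^*\log^*r$ can be dropped.

## 2 Basics and Definitions

We write $[q]=\{1,\dots,q\}$ and $\log x=\max\{1,\log_2x\}$. Further, $\log^{(0)}x=x$ and $\log^{(t)}x=\log(\log^{(t-1)}x)$, and $\log^*x$ is the least $t$ with $\log^{(t)}x\le1$. A *$p$-sample* of a set contains each of its elements independently with probability $p$. Throughout, $\delta\ge1$ and $1\le r<n$.

### 2.1 Consistent Spaces

▶ **Definition 1** ([7])**.** Let $H$ be a set of size $n$ and $V:2^H\to2^H$. The pair $(H,V)$ is a *consistent space* if $G\cap V(G)=\emptyset$ for all $G\subseteq H$. A *basis* of $G$ is a minimal set $B\subseteq G$ with $V(B)=V(G)$. The *dimension* is the maximum size of a basis.

Equivalently, the dimension is at most $\delta$ if and only if every $G$ has a subset $B$ with $|B|\le\delta$ and $V(B)=V(G)$.

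### 2.2 Repeated Removal

▶ **Definition 2.** For $R\subseteq H$ and $t\ge1$, let
$$w_t(R)=\min_{S_1,\dots,S_t\subseteq R}|V(S_1)\cap\dots\cap V(S_t)|.$$
We write $w_{r,t}$ for the expectation of $w_t(R)$ when $R$ is uniformly random of size $r$.

There is no restriction on how many constraints are removed or on how they are found. A lower bound on $w_{r,t}$ therefore holds for any $t$ removal rules. Note that $w_t(R)$ cannot increase when $R$ or $t$ grows, so $w_{r,t}$ is nonincreasing in both indices.

The double counting behind the Sampling Lemma [9] settles the case of unlimited $t$.

▶ **Lemma 3.** *In a consistent space of dimension at most $\delta$, we have $w_{r,t}\le\frac{n-r}{r+1}\delta$ for $t\ge2^r$.*

**Proof.** Suppose that $|R|=r$ and $h\in V(S)$ for all $S\subseteq R$. Then $h\notin R$. A basis $B$ of $R\cup\{h\}$ satisfies $h\notin V(B)$, so $B\not\subseteq R$, which means $h\in B$. Hence every set of size $r+1$ equals $R\cup\{h\}$ for at most $\delta$ such pairs $(R,h)$. This gives $\binom nr w_{r,t}\le\delta\binom n{r+1}$. ◀

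For $\delta\le r$, no number of removals gives a better bound. In the $\delta$-smallest number problem of [7], $V(G)$ consists of the elements of $[n]\setminus G$ that exceed fewer than $\delta$ elements of $G$. Here $V(S)\supseteq V(R)$ for all $S\subseteq R$, and (1) holds with equality.

## 3 An Upper Bound for Repeated Removal

As in Simon's analysis [11], we choose the solutions one after another, each of them serving the constraints that all earlier ones violate. The following lemma describes one round. Its proof views the sample as part of a larger one, and applies to the larger sample an exponential moment version of the union bound in [7, Lemma 9].

▶ **Lemma 4.** *Let $(H,V)$ be a consistent space of dimension at most $\delta$, let $W\subseteq H$, and let $Z$ be a $p$-sample of $W$, where $0<p\le1$. Put $y=p|W|/\delta$ and $\Lambda=1+\ln(1+y)$. Then*
$$\mathbb E\Big[\min_{S\subseteq Z}|V(S)\cap W|\Big]\le\frac{6\delta}{p}\,\Lambda^{1-1/\delta}.$$

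**Proof.** Write $v(S)=|V(S)\cap W|$. Let $L=\min\{\Lambda^{1/\delta},1/p\}$ and $p'=Lp$. We generate $Z$ as a $(1/L)$-sample of a $p'$-sample $Y$ of $W$.

Given $Y$, start with $K=\emptyset$ and repeat the following step. Take a basis $B$ of $Y\setminus K$, and reveal which of its elements lie in $Z$. If $B\subseteq Z$, stop and set $B^*=B$. Otherwise add $B\setminus Z$ to $K$.

At the start of a step, each element of $B$ is either unrevealed or known to be in $Z$. So the step is the last one with conditional probability at least $L^{-\delta}$, and the final set $K$ satisfies $\mathbb E[|K|]\le\delta L^\delta$. By consistency, $V(B^*)\cap Y\subseteq K$.

If $L=1/p$, then $Y=W$, and $\mathbb E[v(B^*)]\le\delta L^\delta=\frac\delta pL^{\delta-1}\le\frac\delta p\Lambda^{1-1/\delta}$.

Otherwise $L^\delta=\Lambda$. A fixed set $B\subseteq W$ is disjoint from $V(B)$, so
$$\mathbb E\big[\mathbf 1_{B\subseteq Y}\,2^{-|V(B)\cap Y|}\big]=(p')^{|B|}(1-p'/2)^{v(B)}\le (p')^{|B|}e^{-p'v(B)/2}.$$
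We multiply by $e^{p'v(B)/2}$ and sum over all $B\subseteq W$ with $|B|\le\delta$. Keeping only the term of $B^*$ on the left, we get
$$\mathbb E\big[e^{p'v(B^*)/2}\,2^{-|K|}\big]\le\sum_{i=0}^\delta\frac{(Ly\delta)^i}{i!}\le\big(L(1+y)\big)^\delta e^\delta=\Lambda e^{\delta\Lambda}.$$
Jensen's inequality yields $\frac{p'}2\mathbb E[v(B^*)]\le\delta\Lambda\ln2+\ln\Lambda+\delta\Lambda\le3\delta\Lambda$. The claim follows, since $p'=p\Lambda^{1/\delta}$. ◀

▶ **Theorem 5.** *Every consistent space of dimension at most $\delta$ satisfies, for all $t\ge1$,*
$$w_{r,t}\le400\cdot\frac nr\,\delta\,\big(\log^{(t)}r\big)^{1-1/\delta}.$$

**Proof.** Let $p_i=2^{i-t-2}r/n$ for $i\in[t+1]$. For $i\in[t]$, let $Z_i$ be a $p_i$-sample of $H$, all independent. Put $W_0=H$ and $W_i=W_{i-1}\cap V(S_i)$, where $S_i\subseteq Z_i\cap W_{i-1}$ minimizes $|W_i|$.

Let $y_i=p_{i+1}\mathbb E[|W_i|]/\delta$, so that $y_0\le r$. The function $f(y)=(1+\ln(1+y))^{1-1/\delta}$ is concave and nondecreasing. Lemma 4, applied conditionally on $W_{i-1}$, and Jensen's inequality give $y_i\le12f(y_{i-1})$.

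For $z\ge1$ we have $1+\ln(1+100z)\le7\log z$. Hence $y_{i-1}\le100\log^{(i-1)}r$ implies
$$y_i\le100\big(\log^{(i)}r\big)^{1-1/\delta}\le100\log^{(i)}r.$$
By induction, $\mathbb E[|W_t|]\le200\frac nr\delta(\log^{(t)}r)^{1-1/\delta}$.

The set $Z=Z_1\cup\dots\cup Z_t$ has expected size at most $r/2$, so $|Z|\le r$ with probability at least $1/2$. Given its size, $Z$ is uniformly distributed. By monotonicity, $\frac12w_{r,t}\le\mathbb E[w_t(Z)]\le\mathbb E[|W_t|]$. ◀

## 4 A Matching Lower Bound

In this section we show that Theorem 5 is tight up to a factor depending only on $t$. We assume throughout that
$$\delta,t\ge2,\qquad \lambda:=\log^{(t)}r\ge t^{75t+3\delta},\qquad n\ge r\log r, \tag{2}$$
and we put
$$\gamma=25t+\delta,\qquad s=\lceil\log_2(32t)\rceil.$$
Then $\gamma\ge52$, $32t\le2^s\le64t$ and $s\le4t$.

Here is the plan. The space has $t+1$ disjoint *cores* of rapidly increasing size. Using only $\delta$ of its elements, a set $G$ has to name a large part of a core that it avoids. If $G$ is rich compared to the core, it has enough $\delta$-subsets to send a *message* that describes where it meets the core. If $G$ is poor compared to the core, it avoids a *cross*, and any $t$ crosses intersect. In between, $G$ is *blind* for the core and names nothing in it. We space the cores so that every basis is blind for at most one of them. Any $t$ solutions then leave one core in which they have many common violators.

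### 4.1 Addresses and Clusters

The poorest sets are handled by a digraph. The existence of digraphs as in the next lemma is a theorem of Anbalagan, Huang, Lovett, Norin, Vetta and Wu [2, Theorem 4.4], who derive it from a result of Haight [10]. Since we need a bound on the size, we give a direct proof.

▶ **Lemma 6.** *There is a nonempty digraph $Q$ with at most $2^{(\gamma+1)t^{\gamma+1}}$ vertices that has no directed cycle of length at most $\gamma$ (in particular no loop), and in which any $t$ or fewer vertices have a common out-neighbor.*

**Proof.** The vertices are the tuples $(F_0,\dots,F_\gamma)$ of subsets of $[t^{\gamma+1}]$ such that $|F_0|=1$, and $|F_i|\le t^i$ and $F_0\cap F_i=\emptyset$ for $i\ge1$. There is an arc from $F$ to $F'$ if $F_i\subseteq F'_{i+1}$ for all $i<\gamma$. A cycle of length $l\le\gamma$ through $F$ would give $F_0\subseteq F_l$, which is impossible.

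Given at most $t$ vertices, let $F'_{i+1}$ be the union of their $i$-th sets, for $0\le i<\gamma$. As $t+\dots+t^\gamma<t^{\gamma+1}$, some singleton $F'_0$ is disjoint from $F'_1,\dots,F'_\gamma$. Then $F'$ is a common out-neighbor. ◀

Let $q_1=2^{(\gamma+1)t^{\gamma+1}}$ and $q_{j+1}=q_j^2$. We call the indices $j\ge1$ *scales*. Since $q_j\ge2^{2^\gamma}$ and $\gamma\ge52$,
$$q_j^{1/64}\ge\max\{2\gamma,\ln q_j\}. \tag{3}$$

▶ **Definition 7.** Let $P_0$ be the vertex set of $Q$, and let $P_j=P_{j-1}\times[q_j]^t$. For $i\le j$, the *$i$-prefix* of an element of $P_j$ is its projection to $P_i$. For a scale $j$ we use the following terms.

1. A *$j$-cluster* is a set of $\delta$ distinct elements of $P_j$ which, if $j>s$, all have the same $(j-s)$-prefix.
2. The *$j$-cross* with center $z\in[q_j]^t$ consists of all $(\omega,z')\in P_{j-1}\times[q_j]^t$ such that $z'_\nu=z_\nu$ for some $\nu\in[t]$.
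3. A set $Y\subseteq P_j$ is *moderate* if $j=1$ and $\gamma<|Y|\le q_1^{1/2}$, or if $j\ge2$ and $q_j^{1/4}<|Y|\le q_j^{1/2}$.

The $j$-crosses with centers $z^1,\dots,z^t$ all contain every element whose last coordinate is $(z^1_1,\dots,z^t_t)$. Moreover, $|P_j|\le q_j^{2t}$ for $j\ge1$, by induction. For $j>s$, it follows that
$$|P_{j-s}|\le q_j^{2t/2^s}\le q_j^{1/16}. \tag{4}$$

▶ **Lemma 8.** *Let $j$ be a scale and $\mathcal A$ a nonempty set, with $|\mathcal A|=1$ if $j=1$ and $|\mathcal A|\le q_j^{\delta/32}$ otherwise. We can label every $j$-cluster with an element of $\mathcal A$ and a $j$-cross such that the following holds. For every moderate $Y\subseteq P_j$ and every $A\in\mathcal A$, some $j$-cluster contained in $Y$ is labeled with $A$ and with a cross disjoint from $Y$.*

**Proof.** Write $q=q_j$. Choose all elements of $\mathcal A$ and all centers independently and uniformly at random. Fix $A$ and a moderate set $Y$ of size $g$. By (3), a random cross meets $Y$ with probability at most $tg/q\le q^{-1/4}$.

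Suppose that $j=1$. Since $g\ge\delta+2$, the set $Y$ contains $\binom g\delta\ge\binom g2$ clusters. As $g-1\ge25t$, all of them fail with probability at most $q^{-g(g-1)/8}\le q^{-3tg}$. There are at most $q^{2tg}$ sets $Y$ of size $g$.

Suppose that $j\ge2$. By (4), $Y$ has a subset of size at least $gq^{-1/16}\ge\delta$ all of whose $\delta$-subsets are clusters; for $j\le s$ we take $Y$ itself. We have $g^{\delta-1}\ge q^{\delta/8}$ and $\delta\le q^{1/64}$, so the number of clusters in $Y$ is at least
$$\Big(\frac{gq^{-1/16}}{\delta}\Big)^\delta\ge g\,q^{\delta/8-\delta/16-\delta/64}=g\,q^{3\delta/64}.$$
Each of them succeeds with probability at least $\frac12q^{-\delta/32}$. By (3), all fail with probability at most
$$\exp\big(-\tfrac g2q^{\delta/64}\big)\le\exp\big(-\tfrac g2q^{1/32}\big)\le q^{-\gamma g}.$$
There are at most $q^{(2t+\delta)g}$ pairs $(Y,A)$ with $|Y|=g$.

In both cases, the probability that some pair $(Y,A)$ fails is at most $\sum_{g\ge1}q^{-g}<1$. ◀

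### 4.2 The Cores

Let $c=2^{20}t^4$ and $m=\lfloor\lambda/c\rfloor$. Since $c\le t^{24}$ and $\lambda\ge t^{3\gamma}$, we have $\lambda\ge c^2$ and $m\ge t^{2\gamma+1}\ge\log q_1$.

Start with $a_0=0$ and $N_0=1$. For $i=0,\dots,t-1$, define
$$x_i=mN_i^2,\quad b_i=\min\{j\ge1:\log q_j\ge128ts\,x_i\},\quad a_{i+1}=b_i+s,\quad N_{i+1}=|P_{a_{i+1}}|.$$
Finally, let $x_t=mN_t^2$, $b_t=\infty$ and $J=a_t+1$.

We have $b_0\ge2$ because $x_0\ge\log q_1$. For $i\ge1$ we have $b_i>a_i$ because $x_i\ge q_{a_i}$. So $a_0<b_0<a_1<\dots<a_t<b_t$. In particular $N_{i+1}\ge2N_i$, and hence $x_0+\dots+x_i\le2x_i$.

The sizes of the cores are determined by
$$u=2ts\delta,\qquad\beta=\frac{\delta}{eu}\,(2tm)^{-1/\delta}\,\frac nr,\qquad\ell=\frac{mu\beta}{4}.$$
For $i<t$, the core $U_i$ consists of $x_i$ disjoint *groups*. Each group consists of $u$ disjoint *blocks* of $\lfloor\beta/N_i\rfloor$ constraints. The last core $U_t$ consists of $N_t\lceil\ell\rceil$ constraints and has no groups. The cores are pairwise disjoint.

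▶ **Lemma 9.** *We have $\beta\ge N_i$ for all $i<t$, and $|U_0|+\dots+|U_t|\le n$.*

**Proof.** Let $i<t$. As $b_i\ge2$ is minimal, $\log q_{b_i}\le256ts\,x_i$. Therefore
$$\log N_{i+1}\le2t\cdot2^s\log q_{b_i}\le2^{17}t^4x_i,$$
and $\log x_{i+1}\le\log m+2^{18}t^4x_i\le cx_i/2$.

Put $\lambda_i=\log^{(t-i)}r$, so that $\lambda_0=\lambda$, $\lambda_{i+1}=2^{\lambda_i}$ and $\lambda_t=r$. We have $cx_0\le\lambda_0$. If $cx_i\le\lambda_i$, then $x_{i+1}\le\sqrt{\lambda_{i+1}}$, and $\lambda_{i+1}\ge c^2$ gives $cx_{i+1}\le\lambda_{i+1}$. By induction, $cx_i\le\log r$ for all $i<t$, and $x_t\le\sqrt r$.

For $i<t$, we now get from $n/r\ge\log r$ and $\delta\ge2$ that
$$\frac\beta{N_i}\ge\frac{\log r}{2ets\sqrt{2t}\,\sqrt{x_i}}\ge\frac{\log r}{cx_i}\ge1.$$
Next, $u\beta\le\delta n/r$ and $\lceil\ell\rceil\le m\delta n/r$, so $|U_i|\le x_i\delta n/r$ for all $i\le t$. The total size is at most $2x_t\delta n/r\le2\delta n/\sqrt r$. This is at most $n$, since $r\ge2^{3\delta}$. ◀

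We obtain $H$ by adding further constraints to the cores until there are $n$. Every constraint receives an *address* in $P_J$, and by a prefix of a constraint we mean a prefix of its address. Addresses need not be distinct. We require only the following two properties.

- For $1\le i<t$, all constraints in a group of $U_i$ have the same $a_i$-prefix, and every element of $P_{a_i}$ is the prefix of exactly $mN_i$ groups of $U_i$.
- Every element of $P_{a_t}$ is the prefix of exactly $\lceil\ell\rceil$ constraints of $U_t$.

### 4.3 Keys and Their Violators

For $j\in[J]$, a *$j$-message* is a set of blocks from the cores $U_i$ with $b_i\le j$ that contains fewer than $\delta$ blocks of each group. If $j<b_0$, and in particular if $j=1$, the only $j$-message is the empty set. Otherwise, let $i$ be maximal with $b_i\le j$. The number of $j$-messages is then at most
$$2^{2ux_i}=2^{4ts\delta x_i}\le q_j^{\delta/32}.$$
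So for each $j\in[J]$ we can fix a labeling as in Lemma 8, where $\mathcal A$ is the set of $j$-messages.

Let $C$ be a $j$-cluster with message $A$ and cross $X$. We define a subset $D_j(C)$ of $U_0\cup\dots\cup U_t$ by
$$D_j(C)\cap U_i=\begin{cases}\{h\in U_i:\text{the $j$-prefix of $h$ lies in }X\}&\text{if }j\le a_i,\\ \emptyset&\text{if }a_i<j<b_i,\\ \text{the union of the blocks of $U_i$ that are not in }A&\text{if }j\ge b_i.\end{cases}$$

Let $B\subseteq H$ have size $\delta$. We call $B$ *terminal* if its elements lie in $\delta$ different blocks of one group. We call $B$ *active* at scale $j\in[J]$ if the set $B_j$ of its $j$-prefixes is a $j$-cluster.

Two scales at which $B$ is active differ by less than $s$. Indeed, activity at $j$ makes the $j$-prefixes distinct, while activity at some $j'\ge j+s$ makes them equal. In particular, $B$ is active at no more than $s$ scales.

The following sets $B$ are called *keys*, and each comes with a set $D(B)\subseteq H$.

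1. The empty set, with $D(\emptyset)=H$.
2. Every singleton $\{h\}$. Here $D(\{h\})$ consists of the constraints in $U_1\cup\dots\cup U_t$ whose $0$-prefix is an out-neighbor of the $0$-prefix of $h$.
3. Every terminal set $B$, with $D(B)=\emptyset$.
4. Every nonterminal $\delta$-set $B$ that is active at some scale. Here $D(B)$ is the intersection of the sets $D_j(B_j)$ over all scales $j$ at which $B$ is active.

▶ **Lemma 10.** *Every $G\subseteq H$ contains a key $B$ with $D(B)\cap G=\emptyset$.*

**Proof.** We may assume that $G$ is nonempty and contains no terminal set. Then for every $j\in[J]$, the blocks that $G$ meets in the cores with $b_i\le j$ form a $j$-message $A_j$. Let $Y_j$ be the set of $j$-prefixes of the elements of $G$. Note that $|Y_0|\le|Y_1|\le\dots\le|Y_J|$.

If $|Y_0|\le\gamma$, then $Y_0$ induces an acyclic subgraph of $Q$. So some vertex of $Y_0$ has no out-neighbor in $Y_0$. For any $h\in G$ with this $0$-prefix, the key $\{h\}$ is as required.

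Now let $|Y_0|>\gamma$. We find a scale $j$ and a $j$-cluster $C\subseteq Y_j$ with $D_j(C)\cap G=\emptyset$.

Suppose first that $|Y_j|\le q_j^{1/2}$ for some $j\in[J]$, and take the least such $j$. If $j=1$, then $|Y_j|>\gamma$. If $j\ge2$, then $|Y_j|\ge|Y_{j-1}|>q_{j-1}^{1/2}=q_j^{1/4}$. So $Y_j$ is moderate. Lemma 8 provides a cluster $C\subseteq Y_j$ with message $A_j$ and a cross disjoint from $Y_j$. By definition, $D_j(C)$ is disjoint from $G$.

If there is no such scale, let $j=J$. A subset of $Y_J$ of size $q_J^{1/2}$ is moderate, so it contains a cluster $C$ with message $A_J$. As $J>a_i$ for all $i$, the cross of $C$ does not enter the definition of $D_J(C)$. Again $D_J(C)$ is disjoint from $G$.

For each element of $C$, pick a constraint of $G$ with this $j$-prefix. The resulting set $B$ is nonterminal and active at $j$. Hence it is a key with $D(B)\subseteq D_j(C)$. ◀

For every $G\subseteq H$, fix a key $B_G$ as in Lemma 10, taking $B_G=G$ whenever $G$ itself qualifies. We define
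$$V(G)=D(B_G).$$
Then $G\cap V(G)=\emptyset$. The key $B_G$ is disjoint from $D(B_G)$, so it is its own chosen key, and $V(B_G)=V(G)$. Thus $(H,V)$ is a consistent space of dimension at most $\delta$.

### 4.4 Common Violators after Removal

▶ **Lemma 11.** *If $B^1,\dots,B^t$ are nonterminal keys, then $|D(B^1)\cap\dots\cap D(B^t)|\ge\ell$.*

**Proof.** Call a key of type 4 *blind* for $U_i$ if it is active at a scale $j$ with $a_i<j<b_i$. Singletons are declared blind for $U_0$ only, and the empty key is never blind.

Since $a_{i+1}=b_i+s$, scales that cause blindness for different cores differ by more than $s$. So every key is blind for at most one core. There are $t+1$ cores, and we fix a core $U_i$ for which none of the given keys is blind.

A constraint of $U_i$ lies in the intersection if and only if it meets three kinds of conditions.

(a) Its $0$-prefix is an out-neighbor of the $0$-prefixes of the singleton keys.

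(b) For every scale $j\le a_i$, its $j$-prefix lies in the crosses of the keys that are active at $j$. There are at most $t$ such crosses for each $j$.

(c) For every scale $j\ge b_i$, its block is in none of the $j$-messages of the keys that are active at $j$. There are at most $ts$ such messages in total.

If $i\ge1$, we choose $\omega\in P_{a_i}$ one coordinate at a time. Coordinate $0$ is a common out-neighbor as in Lemma 6. Coordinate $j$ is chosen so that the $j$-prefix lies in all crosses of (b), as explained after Definition 7. Then every constraint of $U_i$ with prefix $\omega$ satisfies (a) and (b).

For $i=t$ there are $\lceil\ell\rceil$ such constraints and (c) is void, so we are done. For $1\le i<t$ we obtain $mN_i$ whole groups that satisfy (a) and (b). The same is true for $i=0$, since then no key is a singleton and $a_0=0$, so that (a) and (b) are void.

In each of these groups, (c) excludes at most $ts\delta=u/2$ blocks. By Lemma 9, each block has at least $\beta/(2N_i)$ elements. The intersection therefore has size at least
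$$mN_i\cdot\frac u2\cdot\frac{\beta}{2N_i}=\ell. \qquad ◀$$

▶ **Theorem 12.** *Let $\delta,t\ge2$, $\log^{(t)}r\ge t^{75t+3\delta}$ and $n\ge r\log r$. There is a consistent space with $n$ constraints and dimension at most $\delta$ such that a uniformly random set $R$ of size $r$ satisfies*
$$w_t(R)\ge\frac1{2^{25}t^5}\cdot\frac nr\,\delta\,\big(\log^{(t)}r\big)^{1-1/\delta}$$
*with probability at least $1/2$. In particular, $w_{r,t}$ is at least half of this bound.*

**Proof.** We use the space constructed above. A fixed $\delta$-set is contained in $R$ with probability at most $(r/n)^\delta$. For $i<t$, the probability that $R$ contains a terminal subset of $U_i$ is thus at most
$$mN_i^2\binom u\delta\Big(\frac{\beta r}{N_in}\Big)^\delta\le mN_i^{2-\delta}\Big(\frac{eu\beta r}{\delta n}\Big)^\delta=\frac{N_i^{2-\delta}}{2t}\le\frac1{2t}.$$
So with probability at least $1/2$, the sample contains no terminal set. In this case $B_S$ is nonterminal for every $S\subseteq R$, and Lemma 11 gives
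$$w_t(R)\ge\ell=\frac{m^{1-1/\delta}}{4e\,(2t)^{1/\delta}}\cdot\frac nr\,\delta.$$
The claim follows from $m\ge\lambda/(2^{21}t^4)$ and $4e(2t)^{1/\delta}\le16t$. ◀

The proof uses the distribution of $R$ only through the estimate $(r/n)^\delta$, so it also applies to $r$ independent uniform draws. In the language of sample compression, the space is a worst-case reconstruction function. Every vote that respects unanimity, taken among any $t$ hypotheses reconstructed from the sample, errs on all their common violators. Theorem 12, divided by $n$, is therefore a lower bound on the error of every such vote.

## 5 Nearly Tight Bounds on the Number of Removals

We return to the question of how many subsets are needed in Lemma 3. In dimension $1$, Theorem 5 shows that one subset is enough, up to a constant factor. This changes in dimension $2$.

▶ **Theorem 13.** *Fix $\delta\ge2$ and $C\ge400$. Let $t^*(n,r)$ be the least $t$ such that $w_{r,t}\le C\delta n/r$ in every consistent space with $n$ constraints and dimension at most $\delta$. For all sufficiently large $r$ and all $n\ge r\log r$,*
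$$\log^*r-\log^*\log^*r-3<t^*(n,r)\le\log^*r.$$

**Proof.** Let $T=\log^*r$. The upper bound is Theorem 5 with $t=T$.

For the lower bound, let $t=T-\log^*T-3$, which is at least $2$ for large $r$, and let $\lambda=\log^{(t)}r$. Then $\log^*\lambda=\log^*T+3$, whereas $\log^*(2^{2^T})=\log^*T+2$. Hence $\lambda>2^{2^T}$. For large $T$ this exceeds $T^{75T+3\delta}$, so (2) holds. Theorem 12 gives a space with
$$\frac{w_{r,t}}{\delta n/r}\ge\frac{\sqrt\lambda}{2^{26}T^5},$$
and the right-hand side exceeds $C$ for large $r$. Since $w_{r,t}$ is nonincreasing in $t$, we conclude that $t^*(n,r)>t$. ◀
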